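# Sharp stability of the minimizer selected by over-relaxed Forward-Backward algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The over-relaxations of the Forward-Backward algorithm (FB) studied by Aujol and Dossal are indexed by $t_n=\left(\frac{n+a-1}{a}\right)^d$ and range from FB ($d=0$) to FISTA ($d=1$). Under small errors they still converge to some minimizer. We ask how far this minimizer can be from the one reached without errors. For $d\in\,]0,1]$ and a small perturbation of total size $\eta$ in the starting point, the gradients or the proximal maps, the worst-case deviation is $a^{-d}(\ln 1/\eta)^{d-1}$, up to absolute constants. The upper bound holds at all iterations, in any Hilbert space. The lower bound is attained in the plane. We also show that, on a given problem, strong convergence from every starting point holds either for all these algorithms or for none.

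**Key-words.** Convex optimization, inertial algorithms, FISTA, inexact proximal point, algorithmic stability.

## Introduction

Consider, on a real Hilbert space $\mathcal H$, the problem
$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),$$
where $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, convex and l.s.c., and a minimizer exists. When there are several minimizers, an algorithm selects one of them, and one would like this selection to be reproducible.

For FB it is, because the FB operator is nonexpansive. For FISTA [10], the effect of errors on the values of $F$ was analyzed in [20, 22], and weak convergence of the exact iterates was proved in [13], then in [11, 16] for the critical parameters. Aujol and Dossal [7] joined FB to FISTA by a family with a parameter $d\in[0,1]$ (see also [5]). They showed that lowering $d$ allows larger errors, and that the perturbed iterates converge weakly to a minimizer. Their result does not compare this minimizer with the unperturbed one.

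The available comparisons concern a finite horizon. Perturbations of Nesterov's method grow polynomially on quadratics [14, 4], but Yuan and Ma [23] and Attia and Koren [4] showed that they can grow exponentially on general convex functions. The corresponding upper bound $e^{O(n)}\eta$ gives no information after about $\ln(1/\eta)$ iterations.

We ask the following question. *How far can a perturbation of size $\eta$ move the limit, and does slowing down the over-relaxation help?* If the initial distance to a minimizer is $1$, the answer is
$$a^{-d}\left(\ln\frac1\eta\right)^{-(1-d)},$$
up to absolute constants, for small $\eta$. Thus every $d<1$ gives a modulus of continuity that is independent of the problem, the dimension and the number of iterations. For $d>0$ this modulus is only logarithmic. For FISTA there remains a deviation of order exactly $1/a$, however small the perturbation.

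Section 1 sets the notation. Section 2 shows that these algorithms are proximal point algorithms without inertia, up to a summable error. Section 3 contains the main theorem, and Section 4 deals with strong convergence. Section 5 compares the results with earlier work. The longer proofs are in Appendix A.

## 1. Notation and definitions

Let $\gamma\in\,]0,1/L]$ be the step size. After multiplying $f$ and $g$ by $\gamma$ and adding a constant, we may assume that $\gamma=1$, that $\nabla f$ is $1$-Lipschitz and that $\min F=0$. We fix a minimizer $x^*$, and write $\iota_K$ for the indicator function of a set $K$. For $n\ge1$ let
$$t_n=\Big(\frac{n+a-1}{a}\Big)^d,\qquad \alpha_n=\frac{t_n-1}{t_{n+1}},\qquad \theta_n=\frac{t_n}{n}.$$
We work under the hypothesis of [7]:

**H1.** Either $d=0$, or $d\in\,]0,1]$ and $a>\max(1,(2d)^{1/d})$.

By [7, Lemma 3.2], H1 implies
$$\rho_n:=t_{n-1}^2-t_n^2+t_n\ge(1-2da^{-d})\,t_n>0\qquad(n\ge2).\tag{1.1}$$
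Concavity gives $0\le t_{n+1}-t_n\le\theta_n$. Hence $(\theta_n)$ is nonincreasing, $t_n\le n$ and $t_{n+1}\le2t_n$.

Recall that $p\in\partial_\varepsilon g(z)$ means $g(x)\ge g(z)+\langle p,x-z\rangle-\varepsilon$ for all $x$.

**Definition 1.1.** A *run* with errors $e_n\in\mathcal H$ and $\varepsilon_n\ge0$ is a sequence $(x_n)_{n\ge0}$ such that, with $y_0=x_0$ and for $n\ge1$,
$$y_{n-1}-x_n-\nabla f(y_{n-1})-e_n\in\partial_{\varepsilon_n}g(x_n),\qquad y_n=x_n+\alpha_n(x_n-x_{n-1}).\tag{1.2}$$
Its *total error* is
$$\sum_{n\ge1} t_n\|e_n\|+\Big(\sum_{n\ge1} t_n^2\varepsilon_n\Big)^{1/2}.$$
The run is *exact* if its total error is zero. It is an *$\eta$-run* if its total error is at most $\eta$ and $\|x_0-x^*\|\le1$.

An exact run satisfies $x_n=\mathrm{Prox}_g(y_{n-1}-\nabla f(y_{n-1}))$. Inclusion (1.2) is the type 2 approximation of [7], and the weights are those of [7, Proposition 3.3]. Type 1 approximations are covered too, since they satisfy (1.2) after $e_n$ is changed by a vector of norm at most $\sqrt{2\varepsilon_n}$ [7, Lemma 2.5].

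Replacing $f,g$ by $R^{-2}f(R\,\cdot)$ and $R^{-2}g(R\,\cdot)$ divides the iterates and the total error by $R$. The condition $\|x_0-x^*\|\le1$ is therefore only a choice of unit.

**Definition 1.2.** Let $\Omega(\eta)$ be the supremum of $\sup_n\|x_n-x_n'\|$ over all $\mathcal H,f,g,x^*$ and all pairs of $\eta$-runs with $\|x_0-x_0'\|\le\eta$. Let $\omega(\eta)$ be the supremum of $\|\lim x_n-\lim x'_n\|$ over those pairs for which $\mathcal H=\mathbb R^2$, $F$ is coercive and both runs are exact.

Clearly $\omega\le\Omega$, and $\Omega$ also bounds the distance between weak limits.

To a run we attach $u_0=x_0$ and
$$w_n=F(x_n),\quad v_n=x_n-x_{n-1},\quad \delta_n=\tfrac12\|v_n\|^2,\quad u_n=x_{n-1}+t_nv_n,\quad H_n=t_n^2(w_n+\delta_n).$$

## 2. Over-relaxations as inexact proximal point algorithms

Let $B$ be the closed ball of center $x^*$ and radius $3$. The first lemma collects estimates of the kind proved in [7, 20].

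**Lemma 2.1.** *For a $1$-run, $x_n$ and $u_n$ belong to $B$, and*
$$t_n\|v_n\|\le6,\qquad t_n^2w_n\le\tfrac92,\qquad\sum_{n\ge1}\rho_{n+1}w_n\le\tfrac92 .$$
*Moreover $\sum t_n(w_n+\delta_n)<+\infty$ and $H_n\to0$.*

The proof is in Subsection A.1. We next define the effective step sizes
$$m_1=1,\qquad m_{n+1}=1+\alpha_nm_n.$$

**Lemma 2.2.** *For all $n\ge1$, $\ t_n/2\le m_n\le t_n$ and $r_n:=t_n-m_n\le4\theta_nt_n$.*

The proof is in Subsection A.2. For a $1$-run, set
$$E_n=\sup_{x\in B}\big\{m_n(w_n-F(x))+\langle v_n,x_n-x\rangle\big\}\ \ge0.\tag{2.1}$$
In the language of [7], $x_n$ is a type 2 approximation of $\mathrm{Prox}_{m_n(F+\iota_B)}(x_{n-1})$ with precision $E_n/m_n$. The extrapolated point no longer appears. The next proposition is the core of the upper bound.

**Proposition 2.3.** *Assume H1 and $d>0$. There are $N_0=N_0(a,d)$ and $C$ such that every $\eta$-run with $\eta\le1$ satisfies*
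$$\sum_{n>N}E_n\le C(\theta_N^2+\eta)\qquad\text{for all }N\ge N_0.$$
*The constant $C$ is absolute, except that it may depend on $a$ when $d=1$ and $a<4$.*

The proof is in Subsection A.3. As a consequence, the algorithm is almost nonexpansive after step $N$.

**Corollary 2.4.** *Under the same assumptions, two $\eta$-runs satisfy*
$$\|x_n-x_n'\|^2\le\|x_N-x_N'\|^2+4C(\theta_N^2+\eta)\qquad\text{for all }n\ge N\ge N_0 .$$

*Proof.* Take $x=x_n'$ in (2.1), exchange the two runs and add. The values of $F$ cancel, so
$$\|x_n-x_n'\|^2-\|x_{n-1}-x_{n-1}'\|^2\le2\langle v_n-v_n',x_n-x_n'\rangle\le2(E_n+E_n').$$
It remains to sum. □

## 3. Stability of the limit in presence of perturbations. Application to FISTA

We first show that a deviation of order $\theta_N$ can be produced by an exponentially small perturbation. This holds for a wider class of parameters, which includes those of Beck and Teboulle.

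**Proposition 3.1.** *Let $(t_n)$ be any nondecreasing unbounded sequence with $t_1=1$ and $\rho_n\ge0$ for $n\geq 2$. For every large $N$ there are a coercive polyhedral function $F$ on $\mathbb R^2$, a minimizer $x^*$, and two exact runs for $(f,g)=(0,F)$ starting within distance $1$ of $x^*$, such that*
$$\|x_0-x_0'\|\le(4/5)^N,\qquad\|\lim x_n-\lim x_n'\|\ge10^{-5}\,t_N/N .$$

The construction is in Subsection A.4. We can now state the main result.

**Theorem 3.2.** *There are absolute constants $c_1,c_2>0$ with the following property. If $(a,d)$ satisfies H1 and $d>0$, there is $\eta_0(a,d)>0$ such that for $0<\eta\le\eta_0$,*
$$\frac{c_1}{a^d\,(\ln1/\eta)^{1-d}}\ \le\ \omega(\eta)\ \le\ \Omega(\eta)\ \le\ \frac{c_2}{a^d\,(\ln1/\eta)^{1-d}} .$$

*Proof.* For the lower bound, apply Proposition 3.1 with $N=\lceil5\ln(1/\eta)\rceil$. Then $(4/5)^N\le\eta$ and $\theta_N\ge a^{-d}N^{d-1}$.

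We turn to the upper bound. If $d=1$ and $a<4$, Lemma 2.1 gives $\Omega(\eta)\le6\le24/a$. In all other cases the constant of Corollary 2.4 is absolute.

If $z-x\in\partial_\varepsilon g(x)$, adding the subgradient inequalities at $x$ and at $\mathrm{Prox}_g(z)$ gives $\|x-\mathrm{Prox}_g(z)\|^2\le\varepsilon$. Each step of an $\eta$-run is thus within $\|e_n\|+\sqrt{\varepsilon_n}\le\eta$ of the exact step from $y_{n-1}$.

Since the FB operator is nonexpansive and $0\le\alpha_n\le1$, the quantity $M_n=\max_{k\le n}\|x_k-x_k'\|$ satisfies $M_n\le3M_{n-1}+2\eta$. Hence $M_n\le2\cdot3^n\eta$. For $N=\lfloor\frac13\ln(1/\eta)\rfloor$ we get $M_N\le2\sqrt\eta$, and Corollary 2.4 yields
$$\Omega(\eta)^2\le4\eta+4C(\theta_N^2+\eta).$$
For small $\eta$ we have $\sqrt\eta\le\theta_N\le4a^{-d}(\ln1/\eta)^{d-1}$, and the bound follows. □

**Corollary 3.3.** *Assume H1.*

1. *Let $0<d<1$. To guarantee a deviation at most $\epsilon$ on all problems, it is necessary and sufficient, as $\epsilon\to0$, that $\ln(1/\eta)$ be at least of order $\epsilon^{-1/(1-d)}$, with constants depending on $(a,d)$.*
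2. *For FISTA ($d=1$, $a>2$), the limits of $\omega(\eta)$ and $\Omega(\eta)$ as $\eta\to0^+$ lie in $[c_1/a,\,c_2/a]$.*

By comparison, two $\eta$-runs of FB with exact proximal steps, started within $\eta$ of each other, stay within $3\eta$.

## 4. Strong convergence of iterates

Although the limit is sensitive to over-relaxation and to errors, the mode of convergence is not. Let $\Phi_s$ be the flow of the inclusion $\dot z\in-\partial F(z)$.

**Theorem 4.1.** *Fix $f$, $g$ and a pair $(a,d)$ satisfying H1. The following are equivalent.*

1. *For every $z\in\operatorname{dom}F$, $\Phi_s(z)$ converges strongly as $s\to+\infty$.*
2. *Every run with finite total error converges strongly.*
3. *Every exact run converges strongly.*

The proof is in Subsection A.5. The first assertion does not involve $(a,d)$. Hence, on a given problem, FISTA with $a>2$ converges strongly from every starting point if and only if FB does.

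## 5. Discussion

**Earlier stability bounds.** The closest work is that of Attia and Koren [4], for $t_n=(n+1)/2$. With step $1/L$, they separate two runs by $G/(3L)$ on a $G$-Lipschitz function of one variable. The distance to its minimizer is bounded by $G/L$ times a squared logarithm of the perturbation. In our normalization, their statement gives a deviation of order $(\ln1/\eta)^{-2}$. For the same algorithm, Proposition 3.1 gives an absolute constant.

The amplification pattern of period three used in Subsection A.4 appears in [4]; see also [23]. Our addition is to place it along a curved trajectory, so that it continues until the difference of the velocities is comparable to the velocity itself.

We know of no earlier upper bound for these algorithms, on general convex problems, that is uniform in $n$ and tends to $0$ with $\eta$. The work on reproducibility [1, 24] obtains its guarantees for non-inertial or regularized methods.

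**Scope of the lower bound.**

1. It also holds for smooth problems with step $1/L$. If $f$ is the Moreau envelope of $F$, then $\mathrm{Id}-\nabla f=\mathrm{Prox}_F$, so $(f,0)$ and $(0,F)$ have the same exact runs.
2. Since $\alpha_1=0$, the change of starting point in Proposition 3.1 can be replaced by a single gradient error $e_1$.
3. The ergodic averages of [7] do not help, since they have the same limit as the iterates.
4. The planar function depends on $\eta$, but in $\ell^2$ one function serves for all small $\eta$. Translate each example so that $x^*=0$ and take their direct sum.

We have not determined the modulus in dimension one, nor for $g=0$ with a step smaller than $1/L$.

**Related ideas.** Momentum methods have been viewed as approximations of the proximal point method in [2], and of the gradient flow on finite time intervals in [17]. The quantity $E_n$ is a Fenchel duality gap, and such gaps serve as Lyapunov functions in [19]. The gain from $\theta_N$ to $\theta_N^2$ in Proposition 2.3 is analogous to the optimal error estimates for the implicit Euler scheme [18]. The extra term $\sigma_n$ in (A.1) below is in the spirit of [21].

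**Strong convergence.** It is known for Nesterov-type dynamics and for FISTA under special assumptions [6, 8], and Bauschke and Tung [9] proved that it can fail for FISTA. Theorem 4.1 gives a criterion valid problem by problem, but it does not cover the critical value $a=2$. Transferring convergence between an algorithm and a flow is a classical strategy [15, 3].

## Appendix A. Proofs

Throughout, we set $\pi_n=t_n^2\varepsilon_n+6t_n\|e_n\|$. An $\eta$-run with $\eta\le1$ satisfies $\sum\pi_n\le6\eta$.

### A.1. Proof of Lemma 2.1

The function $h=\frac12\|\cdot\|^2-f$ is convex with a $1$-Lipschitz gradient. Put
$$\zeta_n=\nabla h(y_{n-1})-\nabla h(x_n),\qquad\sigma_n=\tfrac12\|\zeta_n\|^2 .$$

**Lemma A.1.** *For all $n\ge1$ we have $\zeta_n-e_n\in\partial_{\varepsilon_n}F(x_n)$, and for all $x\in\mathcal H$,*
$$w_n+\sigma_n+\tfrac12\|x_n-x\|^2\le F(x)+\tfrac12\|y_{n-1}-x\|^2+\varepsilon_n+\langle e_n,x-x_n\rangle.\tag{A.1}$$

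*Proof.* The inclusion is obtained by adding $\nabla f(x_n)$ to (1.2). Write $y=y_{n-1}$. The standard inequality $h(x_n)\ge h(y)+\langle\nabla h(y),x_n-y\rangle+\sigma_n$ and the convexity of $f$ give
$$f(x_n)+\sigma_n\le f(x)+\langle\nabla f(y),x_n-x\rangle+\tfrac12\|x_n-y\|^2 .$$
By (1.2),
$$g(x_n)\le g(x)+\langle y-x_n-\nabla f(y)-e_n,x_n-x\rangle+\varepsilon_n .$$
The sum of these two inequalities is (A.1). □

Take $x=(1-\frac1{t_n})x_{n-1}+\frac1{t_n}z$ in (A.1) and multiply by $t_n^2$. By convexity,
$$t_n^2w_n+\tfrac12\|u_n-z\|^2\le(t_n^2-t_n)w_{n-1}+t_nF(z)+\tfrac12\|u_{n-1}-z\|^2+t_n^2\varepsilon_n+t_n\langle e_n,z-u_n\rangle,\tag{A.2}$$
where the first term on the right is absent for $n=1$. Summing with $z=x^*$ gives
$$t_N^2w_N+\sum_{n=1}^{N-1}\rho_{n+1}w_n+\tfrac12\|u_N-x^*\|^2\le\tfrac32+U_N,\qquad U_N=\max_{n\le N}\|u_n-x^*\|.$$
Hence $U_N^2\le3+2U_N$, so $U_N\le3$. Since $x_n$ is a convex combination of $x_{n-1}$ and $u_n$, it lies in $B$. The three displayed bounds of the lemma follow, and (1.1) gives $\sum t_nw_n<\infty$.

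Next, (A.1) at index $n+1$ with $x=x_n$ gives
$$w_{n+1}+\delta_{n+1}+\sigma_{n+1}\le w_n+\alpha_n^2\delta_n+\pi_{n+1}/t_{n+1}^2 .\tag{A.3}$$
Multiplying by $t_{n+1}^2$ and using $(t_n-1)^2\le t_n^2-t_n$, we obtain
$$H_{n+1}+t_n\delta_n+t_{n+1}^2\sigma_{n+1}\le H_n+(t_{n+1}^2-t_n^2)w_n+\pi_{n+1}.\tag{A.4}$$
As $t_{n+1}^2-t_n^2\le t_{n+1}\le2t_n$, the last two terms are summable. So $\sum t_n\delta_n<\infty$ and $(H_n)$ converges. Its limit is $0$, because $\sum H_n/t_n<\infty$ and $t_n\le n$. □

### A.2. Proof of Lemma 2.2

A direct computation gives $r_1=0$ and
$$r_{n+1}=\alpha_nr_n+(1+\alpha_n)(t_{n+1}-t_n),$$
so $r_n\ge0$. If $m_n\ge t_n/2$, then
$$2t_{n+1}m_{n+1}\ge2t_{n+1}+t_n^2-t_n\ge t_{n+1}^2+\rho_{n+1},$$
so $m_{n+1}\ge t_{n+1}/2$. These two facts use only $t_1=1$, the monotonicity of $(t_n)$ and $\rho_n\ge0$.

We prove $r_n\le4t_n^2/n$ by induction. If $\theta_{n+1}\ge1/4$, the bound at index $n+1$ follows from $r_{n+1}\le t_{n+1}$. Otherwise $\theta_n\le2\theta_{n+1}<1/2$. Since $\alpha_n\le1-1/t_n$,
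$$r_{n+1}\le4\theta_n(t_n-1)+2\theta_n\le4\theta_nt_n-4\theta_n^2=4t_n^2\,\frac{n-1}{n^2}\le\frac{4t_{n+1}^2}{n+1}.\qquad\square$$

### A.3. Proof of Proposition 2.3

Below, $C$ denotes constants of the kind described in the statement. We have
$$\rho_{n+1}\ge\big(1-2(t_{n+1}-t_n)\big)t_{n+1}.$$
If $d<1$ or $a\ge4$, it follows that $\rho_{n+1}\ge t_n/2$ for large $n$. In the remaining case we use (1.1). By Lemma 2.1 there is thus $n_0=n_0(a,d)$ such that
$$t_{n_0}\ge2\qquad\text{and}\qquad\sum_{n\ge n_0}t_nw_n\le C.$$

We shall use the following consequence of $t_{2N}/N\le2\theta_N$:

$(\ast)$ *If $a_n\ge0$ and $\sum_{n>N}a_n\le A$, then $t_Ma_M\le2\theta_NA$ for some $M\in\,]N,2N]$.*

**Step 1: the dissipation.** Let $D_n=t_n\delta_n+t_n^2\sigma_n$. Since $t_{n+1}^2-t_n^2\le3\theta_nt_n$, summing (A.4) gives
$$\sum_{n>M}D_n\le H_M+C\theta_M+6\eta\qquad(M\ge n_0).$$
Let $N\ge n_0$. Taking $M=N$ gives the first bound below. For the second, choose $M$ by $(\ast)$ with $a_n=t_nw_n+D_n$, and note that $H_M\le t_Ma_M$:
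$$\sum_{n>N}D_n\le C,\qquad\sum_{n>2N}D_n\le C(\theta_N+\eta).\tag{A.5}$$

**Step 2: a recursion for $E_n$.** Let $x\in B\cap\operatorname{dom}F$. Since $y_n-x_{n+1}=\alpha_nv_n-v_{n+1}$, expanding the squares in (A.1) at index $n+1$ gives
$$w_{n+1}-F(x)+\langle v_{n+1},x_{n+1}-x\rangle\le\alpha_n\langle v_n,x_n-x\rangle+\alpha_n^2\delta_n+\delta_{n+1}-\sigma_{n+1}+\frac{\pi_{n+1}}{t_{n+1}} .$$
Add the identity
$$(m_{n+1}-1)(w_{n+1}-F(x))=\alpha_nm_n(w_n-F(x))+(m_{n+1}-1)(w_{n+1}-w_n),$$
bound $w_{n+1}-w_n$ by (A.3), and take the supremum over $x$. This yields
$$E_{n+1}+(m_{n+1}-2)\delta_{n+1}+m_{n+1}\sigma_{n+1}\le\alpha_nE_n+m_{n+1}\alpha_n^2\delta_n+\frac{2\pi_{n+1}}{t_{n+1}} .$$

Write $t=t_n$. We have
$$\frac{m_{n+1}}{t_{n+1}}\le\frac1t+\frac{(t-1)m_n}{t^2}=1-\frac{(t-1)r_n}{t^2},$$
and therefore
$$t_{n+1}m_{n+1}\alpha_n^2-t(m_n-2)\le1+\frac{t^3-(t-1)^3}{t^2}\,r_n\le1+3r_n .$$
Set $K_n=t_n\big(E_n+(m_n-2)\delta_n\big)$. Multiplying the recursion by $t_{n+1}$ gives
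$$K_{n+1}+E_n+t_{n+1}m_{n+1}\sigma_{n+1}\le K_n+(1+3r_n)\delta_n+2\pi_{n+1}.\tag{A.6}$$

**Step 3: removing the term $\delta_n$.** Summing this term directly would lose the sharp exponent when $d<1/2$, so we cancel it against $\sigma_n$. Let $n\ge n_0$ and $t=t_n$. The inclusion of Lemma A.1, tested at $x_{n+1}$, and Young's inequality give
$$w_n-w_{n+1}\le t\sigma_n+\delta_{n+1}/t+\pi_n/t^2 .$$
Combining this with (A.3) and $\alpha_n\le1-1/t$, we get
$$(1-\tfrac1t)\delta_{n+1}-(1-\tfrac1t)^2\delta_n+\sigma_{n+1}\le t\sigma_n+(\pi_n+\pi_{n+1})/t^2 .$$
Multiply by $\phi_n=t_n^2/(t_n-1)$, which satisfies $t\phi_n=t^2+\phi_n$ and $\phi_n\le t^2$:
$$\delta_n\le t_n^2\sigma_n+t_n(\delta_n-\delta_{n+1})+\phi_n(\sigma_n-\sigma_{n+1})+\pi_n+\pi_{n+1}.\tag{A.7}$$

Define
$$V_n=K_n+t_n\delta_n+(t_nm_n+\phi_n)\sigma_n .$$
Since $m_n\ge1$, we have $V_n\ge0$. Add (A.6) and (A.7), and use $\phi_{n+1}-\phi_n\le t_{n+1}-t_n\le\theta_n$ and then Lemma 2.2:
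$$\begin{aligned}V_{n+1}-V_n+E_n&\le3r_n\delta_n+t_nr_n\sigma_n+\theta_n(\delta_{n+1}+\sigma_{n+1})+\pi_n+3\pi_{n+1}\\&\le12\theta_nD_n+\theta_nD_{n+1}+\pi_n+3\pi_{n+1}.\end{aligned}$$
Hence, for $M>n_0$,
$$\sum_{n\ge M}E_n\le V_M+13\,\theta_M\sum_{n\ge M}D_n+24\eta .\tag{A.8}$$

**Step 4: conclusion.** Since $t_M\ge2$,
$$V_M\le t_ME_M+t_M^2\delta_M+2t_M^2\sigma_M\le t_M(E_M+D_M).$$
Moreover $E_M\le t_Mw_M+6\|v_M\|$, so the middle expression is at most $C$, by Lemma 2.1 and (A.5).

Let $N\ge n_0$. We apply (A.8) three times, each time together with (A.5).

1. The choice $M=N+1$ gives $\sum_{n>N}E_n\le C$.
2. By $(\ast)$ with $a_n=E_n+D_n$, some $M\in\,]N,2N]$ has $V_M\le C\theta_N$. Hence $\sum_{n>2N}E_n\le C(\theta_N+\eta)$.
3. By $(\ast)$ again, some $M\in\,]2N,4N]$ has $V_M\le C\theta_N(\theta_N+\eta)$. Hence $\sum_{n>4N}E_n\le C(\theta_N^2+\eta)$.

Since $\theta_{\lfloor N/4\rfloor}\le8\theta_N$ for $N\ge4$, the proposition holds with $N_0=4n_0$. □

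### A.4. Proof of Proposition 3.1

The assumptions give $0\le t_{n+1}-t_n\le1$. Hence $t_n\le n$, $t_{n+1}/t_n\to1$ and $\alpha_n\to1$. Put $\alpha_0=0$, and denote the points of $\mathbb R^2$ by $(s,q)$. We prescribe two trajectories and then build a function that generates both.

**Step 1: a trajectory along a convex polygonal line.** Define the slopes
$$\lambda_n=(4/5)^{N+1-n}\quad(0\le n\le N+1),\qquad\mu_n=\tfrac98\lambda_n=\tfrac9{10}\lambda_{n+1}\quad(1\le n\le N).$$
Let $b_0=0$ and, for $1\le n\le N$,
$$b_n=\frac{\alpha_{n-1}b_{n-1}(1+\lambda_{n-1}\mu_n)+1}{1+\lambda_n\mu_n},\qquad\nu_n=b_n\lambda_n-\alpha_{n-1}b_{n-1}\lambda_{n-1}.$$
Set $p_{-1}=p_0=0$ and $p_n=(s_n,q_n)=\sum_{k=1}^nb_k(1,\lambda_k)$. These definitions give
$$p_{n-1}+\alpha_{n-1}(p_{n-1}-p_{n-2})-p_n=(-1,0)+\nu_n(\mu_n,-1).\tag{A.9}$$

Since $\lambda_{n-1}\le\lambda_n$ and $\mu_n\le1$,
$$b_n\le\alpha_{n-1}b_{n-1}+1,\qquad(1+\lambda_n)b_n\ge\alpha_{n-1}(1+\lambda_{n-1})b_{n-1}+1 .$$
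By induction $b_n\le m_n\le(1+\lambda_n)b_n$, and the first part of Subsection A.2 gives $t_n/4\le b_n\le t_n$. The sequence $\ell_n=t_n\lambda_n/4$ is increasing, and
$$q_n-q_{n-1}\ge\ell_n,\qquad\nu_n=\frac{\lambda_n(\alpha_{n-1}b_{n-1}/5+1)}{1+\lambda_n\mu_n}\ge\frac{\lambda_nb_n}{10}\ge\frac{\ell_n}{10}.\tag{A.10}$$

Extend the polygonal line $p_0,\dots,p_N$ by the ray $\Gamma=p_N+\mathbb R_+(1,1)$, whose slope is $\lambda_{N+1}$. For $1\le j\le N$ let
$$S_j(s,q)=q-q_j-\mu_j(s-s_j).$$
We have $\mu_j-\lambda_k\ge\lambda_k/10$ for $k\le j$, and $\lambda_k-\mu_j\ge\lambda_k/10$ for $k>j$. Summing over the segments gives
$$S_j(s,q)\ge|q-q_j|/10\quad\text{on the extended line.}\tag{A.11}$$

**Step 2: the perturbation.** Since $1.01\,(5/4)^3<2$, there is $n_1\ge2$, independent of $N$, such that
$$\alpha_j(1+\alpha_{j+1})\ge1.01\,(5/4)^3\,t_{j+2}/t_{j-1}\qquad(j\ge n_1).$$
Let $J$ be the set of integers in $[n_1,N]$ congruent to $N$ modulo $3$, and let $j_0\le n_1+2$ be its least element. Given $\xi_{-1}=\xi_0$, define for $1\le n\le N$
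$$\hat\xi_n=\xi_{n-1}+\alpha_{n-1}(\xi_{n-1}-\xi_{n-2}),\qquad\xi_n=\begin{cases}0&\text{if }n\in J,\\ \hat\xi_n&\text{otherwise.}\end{cases}$$
Then $\xi_n=\xi_0$ for $n<j_0$. For $j\in J$ with $j<N$,
$$\xi_{j+1}=-\alpha_j\xi_{j-1},\qquad\xi_{j+2}=-\alpha_j(1+\alpha_{j+1})\xi_{j-1}.$$
So $|\xi_{j-1}|/\ell_{j-1}$ is multiplied by at least $1.01$ from one element of $J$ to the next.

Choose $\xi_0$ so that $|\xi_{N-1}|=\ell_{N-1}/900$. Then $|\xi_n|\le\ell_n/900$ for $j_0-1\le n\le N$. Moreover $|\xi_0|/\ell_1\to0$ as $N\to\infty$, because $\ell_{j_0-1}/\ell_1$ stays bounded. Hence, for large $N$,
$$|\xi_n|\le\frac{\ell_n}{900},\qquad|\hat\xi_n|\le\frac{\ell_n}{300}\le\frac{\nu_n}{30}\qquad(1\le n\le N).\tag{A.12}$$

**Step 3: the function.** Let $\chi_j(q)=|q-q_j|$ if $j\in J$, and $\chi_j(q)=\ell_j$ otherwise. Let $P$ be the half-plane $\{q-q_N\ge s-s_N\}$, and set
$$\psi_j=\nu_j\max\Big(0,\frac{\chi_j}{30}-S_j\Big),\qquad F=\max(0,s_N-s)+\sum_{j=1}^N\psi_j+\iota_P .$$
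This function is convex, polyhedral and nonnegative. On $\Gamma$ we have $\chi_j\le q-q_j$ for all $j$, because $N\in J$. By (A.11), $F$ vanishes on $\Gamma$.

We claim that the exact run started at $(0,\xi_0)$ is
$$x_n=p_n+(0,\xi_n)\qquad(0\le n\le N).$$
Fix $1\le n\le N$. We exhibit a subgradient of each term of $F$ at this point $x_n$.

- Let $j\ne n$ and $Q=|q_n-q_j|$. By (A.10), $Q\ge\max(\ell_n,\ell_j)$. At $x_n$ we thus have $S_j\ge Q/10-Q/900$ and $\chi_j\le2Q$. Hence $\psi_j(x_n)=0$ and $0\in\partial\psi_j(x_n)$.
- If $n\notin J$, then $\ell_n/30-\xi_n>0$, so $\nabla\psi_n(x_n)=\nu_n(\mu_n,-1)$.
- If $n\in J$, then $x_n=p_n$, and by (A.12) the set $\partial\psi_n(x_n)$ contains $\nu_n(\mu_n,-1)+(0,\hat\xi_n)$.
- Since $s_n\le s_N$, the vector $(-1,0)$ is a subgradient of $\max(0,s_N-s)$ at $x_n$.
- We have $S_N(x_n)\ge0$, $s_n\le s_N$ and $\mu_N\le1$. Hence $x_n\in P$ and $0\in\partial\iota_P(x_n)$.

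By (A.9), these subgradients add up to $y_{n-1}-x_n$. So $x_n=\mathrm{Prox}_F(y_{n-1})$, which proves the claim. The same argument with $\xi\equiv0$ shows that the run started at $0$ is $x_n'=p_n$ for $n\le N$.

**Step 4: the limits.** We have $x_{N-1}\in P$, and $x_N=p_N$ lies on the boundary of $P$. So $y_N$ is not in the interior of $P$, and its projection onto $P$ is
$$p_N+\alpha_N\tau\,(1,1),\qquad\tau=\tfrac12\big(b_N(1+\lambda_N)-\xi_{N-1}\big)>0 .$$
This point lies on $\Gamma$. Since $F\ge\iota_P$, with equality on $\Gamma$, it equals $x_{N+1}$.

From then on $y_n\in\Gamma$ and $x_{n+1}=y_n$, so $u_n$ is constant for $n\ge N+1$. Since $x_n-u_n=(1-1/t_n)(x_{n-1}-u_n)$ and $\sum1/t_n=\infty$,
$$\lim x_n=u_{N+1}=p_N+(t_N-1)\,\tau\,(1,1).$$
The same formula holds for $(x_n')$ with $\xi_{N-1}$ replaced by $0$. For large $N$ we have $t_{N-1}\ge t_N-1\ge t_N/2$, so the distance between the two limits is
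$$\frac{(t_N-1)\,\ell_{N-1}}{900\sqrt2}\ge2\cdot10^{-5}\,t_N^2 .$$

The starting points are at distance $|\xi_0|\le\ell_1\le(4/5)^N$ from each other. Both are within $R=2Nt_N$ of the minimizer $x^*=p_N$. Adding to $F$ the indicator of a closed square containing both runs makes it coercive and changes no iterate. Rescaling by $R$ as in Section 1 completes the proof. □

### A.5. Proof of Theorem 4.1

We use the following classical properties of the flow [12]. For $z\in\operatorname{dom}F$, the function $s\mapsto F(\Phi_sz)$ is nonincreasing, and for all $x$,
$$\tfrac12\|\Phi_sz-x\|^2-\tfrac12\|z-x\|^2\le\int_0^s\big(F(x)-F(\Phi_rz)\big)dr,\qquad\|\Phi_sz-z\|^2\le s\big(F(z)-F(\Phi_sz)\big).$$
In particular $I(z):=\int_0^\infty F(\Phi_rz)\,dr\le\frac12\|z-x^*\|^2$, and the distance to $x^*$ does not increase along the flow.

**A comparison inequality.** Consider a run with finite total error. By rescaling, we may assume it is a $1$-run. Put $t_0=\rho_1=\delta_0=H_0=0$ and $v_0=0$. Fix $\kappa\in\,]0,1]$ and $N\ge0$ with $w_N<\infty$. Define $z_N=x_N$ and $z_n=\Phi_{\kappa t_n}(z_{n-1})$ for $n>N$.

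Then $z_n\in B$ and $\kappa\sum_{n>N}t_nF(z_n)\le I(x_N)$. Summation by parts, with $t_{n+1}^2-t_n^2\le2t_n$, gives
$$\sum_{n>N}t_n\|z_n-z_{n-1}\|^2\le\kappa\sum_{n>N}t_n^2\big(F(z_{n-1})-F(z_n)\big)\le Z:=t_{N+1}^2w_N+2I(x_N).\tag{A.13}$$
The first flow inequality with $x=x_{n-1}$, together with $\|u_{n-1}-x_{n-1}\|\le t_{n-1}\|v_{n-1}\|$, gives
$$\tfrac12\|z_n-u_{n-1}\|^2-\tfrac12\|z_{n-1}-u_{n-1}\|^2\le\kappa t_n\big(w_{n-1}-F(z_n)\big)+t_{n-1}\|v_{n-1}\|\,\|z_n-z_{n-1}\| .$$
Add (A.2) with $z=z_n$, sum over $N<n\le M$, and use the Cauchy-Schwarz inequality with (A.13):
$$\begin{aligned}\tfrac12\|u_M-z_M\|^2&+\sum_{n=N+1}^M(\rho_n-\kappa t_n)w_{n-1}\\&\le H_N+\frac{1-\kappa}{\kappa}I(x_N)+\Big(2Z\sum_{n\ge N}t_n\delta_n\Big)^{1/2}+\sum_{n>N}\pi_n .\end{aligned}\tag{A.14}$$

**1 implies 2.** Take $\kappa=1$. By Lemma 2.1, $Z$ is bounded independently of $N\ge1$. Hence the right side of (A.14) tends to $0$ as $N\to\infty$, and so does $\sum_{n>N}t_nw_{n-1}$. Thus $\sup_{M>N}\|u_M-z_M\|\to0$ as $N\to\infty$.

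For each $N$ the sequence $(z_M)$ converges strongly, so $(u_n)$ is a Cauchy sequence. Finally $\|u_n-x_n\|^2\le2H_n\to0$.

**2 implies 3.** This is immediate.

**3 implies 1.** Consider an exact run from $x_0\in\operatorname{dom}F$. Take $N=0$ and $\kappa=\frac12(1-2da^{-d})$, so that $\rho_n-\kappa t_n\ge\kappa t_n$ for $n\ge2$. Let $W=\sum_{n\ge1}t_{n+1}w_n$, which is finite.

By (A.1), $H_1\le w_0\le Z$. By (A.4), $\sum t_n\delta_n\le Z+W$. So (A.14) gives
$$\tfrac12\|u_M-z_M\|^2+\kappa\sum_{n=1}^{M-1}t_{n+1}w_n\le\frac Z\kappa+\sqrt{2Z(Z+W)} .$$
Letting $M\to\infty$ shows that $W\le C_\kappa Z$, and then $\sup_M\|u_M-z_M\|^2\le C_\kappa Z$, where $C_\kappa$ denotes constants depending only on $\kappa$. These inequalities are invariant under rescaling.

By assumption $(x_n)$ converges strongly, hence so does $(u_n)$. Between $z_{n-1}$ and $z_n$ the flow stays within $\sqrt Z$ of $z_{n-1}$, by the second flow inequality and (A.13). Therefore $\Phi_s(x_0)$ eventually remains in a ball of radius $C_\kappa\sqrt Z$. If $Z=0$, then $x_0$ is a minimizer and the flow is constant.

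Now let $z\in\operatorname{dom}F$ and take $x_0=\Phi_r(z)$. Then $Z=F(x_0)+2I(x_0)$ tends to $0$ as $r\to\infty$. Hence $\Phi_s(z)$ satisfies the Cauchy criterion as $s\to\infty$. □
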